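# Generalized Approximate Cross Validation for Multicategory Support Vector Machines, Oversmoothing, and the Limits of Its Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multicategory Support Vector Machine (MSVM) of Lee, Lin and Wahba is tuned by Generalized Approximate Cross Validation (GACV), which adds a correction to the training loss. Its authors saw it oversmooth when classes overlap, and asked why. We study GACV when the penalty $\lambda$ and the width of a Gaussian kernel are chosen together from a dyadic grid. With equal costs, the correction is at least of the order of the training loss divided by $n\lambda$, however simple the fit may be. As a result, for each $a\in(0,1)$ there is a discrete distribution on which the tuned machine has excess error of exact order $n^{-a/(1+a)}$, although a point of the grid attains $n^{-a}$. Yet the correction cannot be scaled down. We prove that with equal costs GACV is consistent for any number $k$ of classes and every distribution whose Bayes class is almost surely unique, and that this fails if the correction is multiplied by any constant in $(0,1)$. For an explicit family of unequal costs, GACV is inconsistent even on a noiseless distribution with $k+5$ support points.

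Key words: consistency, generalized approximate cross validation, lower bound, reproducing kernel Hilbert space, tuning parameter

## 1 INTRODUCTION

Lee, Lin and Wahba (2003) extended the Support Vector Machine to $k$ classes by means of a hinge loss whose population minimizer is the code of the Bayes class. They also supplied a tuning criterion, GACV, which extends the binary criterion of Wahba, Lin and Zhang (2000) and imitates leaving-out-one cross validation without refitting. In their experiments it worked well on nearly separable problems, but chose too large a $\lambda$ when the classes overlapped. They left the reason open. This paper gives a reason, measures its cost, and shows that rescaling the criterion cannot remove it.

The closest earlier work concerns two classes. Jaakkola and Haussler (1999), Joachims (2000) and Zhang (2003) bounded leaving-out-one errors by expressions in the dual variables that resemble GACV. Bousquet and Elisseeff (2002) bounded the expected optimism of the training loss by a multiple of $1/(n\lambda)$. Duan, Keerthi and Poo (2003) and Gold and Sollich (2003) compared GACV with other criteria numerically. Consistency is known when $\lambda$ is prescribed or chosen on held-out data; see Steinwart and Christmann (2008), and Doğan, Glasmachers and Igel (2016) for multicategory machines. We know of no earlier consistency theorem, or lower bound on the error rate, for a Support Vector classifier tuned by GACV.

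The mechanism is as follows. To fit an isolated cluster of $N$ observations, the machine needs $n\lambda$ to be at most of order $N$. If the labels are noisy anywhere else, GACV charges an amount of order $1/N$ for this choice. Fitting the cluster saves only $N/n$. So GACV can discard a noiseless cluster that contains on the order of $\sqrt n$ observations.

The natural remedy is to shrink the correction. However, the correction of Lee et al. (2003), which they obtained from a formal Taylor expansion, turns out to be exactly the smallest multiple of itself that gives consistency. This threshold is akin to the minimal penalties of Birgé and Massart (2007).

Section 2 sets up the machine, and Section 3 puts GACV in closed form. The main results are in Section 4, first for equal and then for unequal costs. Section 5 has concluding remarks, and the proofs are in the appendices.

## 2 THE MACHINE AND THE BAYES RULE

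Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in R^d\times\{1,\dots,k\}$, where $k\ge2$ is fixed. Put $p_j(x)=P(Y=j\mid X=x)$. Assigning a member of class $y$ to class $j$ costs $C_{yj}$, where $C_{yy}=0$ and the other entries are positive. In the *standard case* they all equal 1. We write $R^*$ for the Bayes risk, and $\mathcal E$ for the expected cost of a fitted rule minus $R^*$.

The MSVM fits a vector $\mathbf f$ whose coordinates sum to zero. It is convenient to put

$$\theta_j=\frac{(k-1)f_j+1}{k},\qquad T=\frac{k}{k-1}\,n\lambda .$$

Then $\sum_j\theta_j=1$, and the code of class $j$ becomes the unit vector $e_j$. Problem (7) of Lee et al. (2003) is equivalent to minimizing

$$\sum_{i=1}^n\ell(y_i,\theta(x_i))+\frac T2\|h\|^2,\qquad \ell(y,\theta)=\sum_jC_{yj}(\theta_j)_+ . \tag{1}$$

Here $\theta=b+h$, with $b\in R^k$, $\sum_jb_j=1$, $h_j\in H_K$, $\sum_jh_j=0$, and $\|h\|^2=\sum_j\|h_j\|_{H_K}^2$. The predicted class is $\arg\max_j\theta_j(x)$. All kernels are continuous with $K(x,x)=1$, so the Euclidean norm of $h(x)$ is at most $\|h\|$.

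The dual variables satisfy $0\le\alpha_{ij}\le C_{y_ij}$. Let $\bar\alpha_i=k^{-1}\sum_j\alpha_{ij}$ and $\tilde\alpha_i=\alpha_i-\bar\alpha_i\mathbf 1$. The optimality conditions are

$$h=-\frac1T\sum_i\tilde\alpha_iK(x_i,\cdot),\qquad\sum_i\tilde\alpha_i=0,\qquad
\alpha_{ij}=\begin{cases}C_{y_ij}&\text{if }\theta_j(x_i)>0,\\0&\text{if }\theta_j(x_i)<0.\end{cases}\tag{2}$$

Our results hold for every choice of primal and dual solutions, and for every way of breaking ties.

## 3 THE GACV CRITERION

Write

$$OBS=\frac1n\sum_i\ell(y_i,\theta(x_i)),\qquad u=\frac{\|h\|^2}{n},$$

and let $m_i$ be the number of negative coordinates of $\theta(x_i)$.

In formula (28) of Lee et al. (2003), only the terms with $j\ne y_i$ and $\theta_j(x_i)\ge0$ contribute. For these terms, in their notation, $c_{ij}=-\tilde\alpha_{ij}/(n\lambda)$ and $y_{ij}-\mu_{ij}=-k/\{(k-1)(k-m_i)\}$. Multiplying their criterion by $(k-1)/k$ therefore gives

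$$GACV=OBS+D,\qquad D=\frac1{nT}\sum_i\frac{k}{k-m_i}\sum_{j:\,\theta_j(x_i)\ge0}C_{y_ij}\,\tilde\alpha_{ij}. \tag{3}$$

**Lemma 1.** *For any costs,*

$$\frac1n\sum_i\bar\alpha_i=OBS+Tu. \tag{4}$$

*In the standard case, $D=(nT)^{-1}\sum_iw_i\bar\alpha_i$, where $1\le w_i\le k^2$, and $w_i=1$ if $m_i=0$. Moreover,*

$$\frac{OBS}{T}+u\;\le\;D\;\le\;\min\Big\{k^2\Big(\frac{OBS}{T}+u\Big),\ \frac{k-1}{T}\Big\}. \tag{5}$$

The lemma separates the two situations seen in the experiments. If some $b_0+h_0$ has zero training loss, comparison in (1) gives $OBS/T+u\le\|h_0\|^2/n$. The correction then stays bounded as $\lambda\to0$. If instead the training loss stays away from zero, the correction is of exact order $1/(n\lambda)$, even for a constant fit.

To study rescalings, define

$$GACV_\gamma=OBS+\gamma D,\qquad\gamma>0 .$$

The *dyadic grid* consists of the Gaussian kernels $\exp\{-|x-x'|^2/(2\sigma^2)\}$ and the penalties $T$ for which $\sigma$ and $T$ are integer powers of 2 with

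$$n^{-3}\le\sigma\le n^3,\qquad n^{-1}\le T\le n .$$

A hat marks quantities at a minimizer of $GACV_\gamma$ over the grid in use. "With high probability" means with probability tending to one.

## 4 LIMITS OF GACV

### 4.1 Oversmoothing in the Standard Case

The first theorem shows that the effect persists when the kernel width is tuned as well.

**Theorem 1.** *Consider the standard case with the dyadic grid, and fix $\gamma>0$.*

*(a) For every $a\in(0,1)$ there are a distribution with $X$ supported on the integers, and constants $c,M>0$, such that with high probability*

$$n\hat\lambda\ge c\,n^{a/(1+a)}\qquad\text{and}\qquad c\,n^{-a/(1+a)}\le\hat{\mathcal E}\le M\,n^{-a/(1+a)} .$$

*The fit with the smallest width and $T=1$ has $\mathcal E=O_P(n^{-a})$.*

*(b) There are distributions, depending on $n$, for which $\hat{\mathcal E}\ge c/\log n$ with high probability, while the fit with the smallest width and the smallest $T$ has $\mathcal E=0$ with high probability.*

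As $a$ approaches 1, the rate available on the grid approaches $n^{-1}$, but the rate of GACV remains slower than $n^{-1/2}$.

### 4.2 The Smallest Consistent Correction

When $n\lambda$ is bounded, the machine can fit a fixed share of the label noise, and $OBS$ can fall well below $R^*$. The next lemma says that the correction always makes up this deficit, for every kernel and every $k$.

**Lemma 2.** *In the standard case, suppose that $R^*>0$ and that $\arg\max_jp_j(X)$ is almost surely unique. There is $\Delta>0$, depending only on the distribution, with the following property. For every fixed $T_1\ge1$ and every deterministic grid of polynomially many pairs $(K,T)$,*

$$GACV\ge R^*+\frac{\Delta}{\max(1,T)^2}-o_P(1)$$

*uniformly over the pairs with $T\le T_1$.*

**Theorem 2.** *Consider the standard case.*

*(a) Let $\gamma\ge1$, and let the Bayes class be almost surely unique. Take a deterministic grid of polynomially many pairs. Suppose it contains $(K_0,T_n)$, where $K_0$ is fixed, $H_{K_0}$ is dense in $L_1(P_X)$, $T_n\to\infty$ and $T_n/n\to0$. Then $\hat{\mathcal E}\to0$ in probability. If $R^*>0$, then also $n\hat\lambda\to\infty$ in probability.*

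*(b) Let $0<\gamma<1$. There are a distribution on the plane with a unique Bayes class, and $c>0$, such that $\hat{\mathcal E}\ge c$ with high probability on the dyadic grid. For any fixed power of two $T_0\ge1$, such a distribution also exists when the pairs with $T<T_0$ are removed from the grid.*

A Gaussian space is dense in $L_1(P_X)$ for every distribution on $R^d$ (Steinwart and Christmann 2008, Theorem 4.63). Hence part (a) applies to the dyadic grid. On that grid, $GACV_\gamma$ is consistent for all distributions with a unique Bayes class if and only if $\gamma\ge1$. By Theorem 1, all of these consistent criteria can oversmooth by a power of $n$.

### 4.3 Nonstandard Case

With unequal costs the correction can be negative. GACV then rewards the fits for which it is most negative.

**Theorem 3.** *Let $k\ge3$ and $\gamma>0$, and suppose that*

$$C_{13}+C_{31}>2(C_{12}+C_{21}+C_{23}+C_{32}). \tag{6}$$

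*There are a distribution on $k+5$ points of the plane, with $Y$ a function of $X$, and $c>0$, such that $\hat{\mathcal E}\ge c$ with high probability on the dyadic grid.*

For example, (6) holds for three ordered grades if confusing adjacent grades costs 1 and confusing the extremes costs 5.

## 5 CONCLUDING REMARKS

With equal costs, GACV charges every noisy fit for the overfitting that a nearly diagonal kernel matrix would permit. This is just enough for consistency, and it can be far too much for a good rate. No constant multiplier achieves both.

Our examples are discrete or have a singular component, and we have not determined the rate of GACV for smooth densities. Theorem 2(a) gives no rate and assumes that there are no ties. Condition (6) is sufficient for inconsistency, and the exact set of cost matrices for which GACV is consistent remains open.

## APPENDIX A: PROOFS

The letters $c$ and $M$ denote positive constants that may change from line to line. We often use that the predicted coordinate of $\theta$ is at least $1/k$. In the standard case, $\sum_j(\theta_j)_+\ge1$ implies

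$$\sum_yp_y\,\ell(y,\theta)\ge1-\max_jp_j , \tag{7}$$

and comparison with a constant fit gives $OBS+Tu/2\le1$.

**Proof of Lemma 1.** By (2),

$$\ell(y_i,\theta(x_i))=\alpha_i\cdot\theta(x_i)=\bar\alpha_i+\tilde\alpha_i\cdot\{b+h(x_i)\}.$$

The last terms sum over $i$ to $-T\|h\|^2$, which gives (4).

In the standard case, let $r_i$ count the $j\ne y_i$ with $\theta_j(x_i)\ge0$. All other $\alpha_{ij}$ vanish, so the inner sum in (3) equals $(k-r_i)\bar\alpha_i$. Thus $w_i=k(k-r_i)/(k-m_i)$, which has the stated properties. Since $k\bar\alpha_i\le r_i\le k-m_i$, we also have $w_i\bar\alpha_i\le k-1$. Together with (4), this proves (5). □

**Proof of Theorem 1.** For $m\ge1$, put mass $\mu_m$ with label 2 at $z_m=4^m$, and mass $Q\mu_m$ with label 1 at $z_m+1$. The numbers $\mu_m$ and $Q\ge1$ are chosen below. The remaining mass, which will be at least $1/2$, is put at 0. There the labels 1 and 2 have probabilities $3/4$ and $1/4$.

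Let $N_m$ and $N_m'$ be the sample counts at $z_m$ and $z_m+1$, and let $n_1,n_2$ be the label counts at 0. With high probability, $B=n_2/n\ge1/10$ and $n_1-n_2\ge n/5$. Put $G=OBS-B$. Since $\ell(1,\theta)+\ell(2,\theta)\ge1$, every fit satisfies

$$nG\ge(n_1-n_2)\,\ell(1,\theta(0))+\sum_mN_m\,\ell(2,\theta(z_m))+\sum_mN_m'\,\ell(1,\theta(z_m+1))\ge0. \tag{8}$$

At the smallest width, the kernel is at most $e^{-n}$ between distinct support points. Comparing in (1) with $e_1+(e_2-e_1)\sum_{m:N_m>T}K(z_m,\cdot)$ gives, at that width,

$$nG\le\sum_m\min(N_m,T)+o(1). \tag{9}$$

*A lower bound.* Suppose that $\min GACV_\gamma\le B+\delta$ with high probability, where $\delta$ is deterministic. By (5) and (8),

$$\hat G\le\delta,\qquad\hat T\ge\frac{\gamma}{10\,\delta}. \tag{10}$$

Let $\mathcal M$ be the set of $m$ with

$$4^m\ge2n,\qquad16\log n\le n\mu_m\le\frac{\gamma}{100\,kQ\delta}.$$

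It has at most $n$ elements. By Chernoff's bound, with high probability all $N_m$ and $N'_m$ with $m\in\mathcal M$ are within a factor 2 of their means.

For every $\sigma$, the derivative of $r\mapsto e^{-r^2/(2\sigma^2)}$ is at most $1/r$ in absolute value. Every other support point is at distance at least $4^m/2\ge n$ from the $m$th pair. Since $|\tilde\alpha_{ij}|\le1$, (2) and (10) give

$$|\hat\theta_2(z_m)-\hat\theta_2(z_m+1)|\le\frac{N_m+N_m'+1}{\hat T}\le\frac{5Qn\mu_m}{\hat T}\le\frac1{2k},\qquad m\in\mathcal M .$$

If such a $z_m$ is classified correctly, then $\hat\theta_2(z_m+1)\ge1/(2k)$. By (8), this pair then contributes at least $Q\mu_m/(4k)$ to $\hat G$. Hence

$$\hat{\mathcal E}\ge\sum_{m\in\mathcal M}\mu_m-\frac{4k\delta}{Q}. \tag{11}$$

*Part (a).* Let $\mu_m=m^{-1/(1-a)}$ for $m\ge m_0$, and $\mu_m=0$ otherwise. We choose $m_0$ after $Q$, so that $(Q+1)\sum\mu_m\le1/2$. For all sufficiently small $v$,

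$$\sum_m\min(\mu_m,v)\le Mv^a,\qquad\sum_{v/2\le\mu_m\le v}\mu_m\ge cv^a, \tag{12}$$

with constants that depend only on $a$.

Put $\delta_n=n^{-a/(1+a)}$, so that $(n\delta_n)^{-a}=\delta_n$. Take $T$ within a factor 2 of $1/\delta_n$. The sum in (9) is at most $T\,\#\{m:\mu_m>T/n\}$ plus the binomial count $\sum_{\mu_m\le T/n}N_m$. By (12), it is at most $Mn\delta_n$ with high probability. Since $D\le k/T$, we may take $\delta=M_1\delta_n$, where $M_1$ does not depend on $Q$.

The bound on $n\hat\lambda$ now follows from (10). By (11) and (12),

$$\hat{\mathcal E}\ge(cQ^{-a}-4kM_1Q^{-1})\,\delta_n ,$$

with $c$ independent of $Q$. The coefficient is positive for large $Q$.

For the upper bounds, (8) shows that a fit with $G<1/(5k)$ classifies 0 correctly. It also shows that such a fit has $\mathcal E\le2kG+W$, where $W$ is the total mass of the nonzero support points whose count is below half its mean. If $\pi_x$ denotes the mass at $x$, then

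$$EW\le\sum_x\pi_xe^{-n\pi_x/8}\le\sum_x\min(\pi_x,8/n)=O(n^{-a}).$$

Hence $\hat{\mathcal E}\le M\delta_n$ with high probability. At the smallest width with $T=1$, (9) and (12) give $G=O_P(n^{-a})$, and so $\mathcal E=O_P(n^{-a})$.

*Part (b).* Let $Q=24k$. Put $\mu_m=16(\log n)/n$ for $J$ consecutive indices starting at $n$, and $\mu_m=0$ otherwise. Choose $J$ so that $w=\sum\mu_m$ lies between $c_0/(2\log n)$ and $c_0/\log n$, where $c_0=\gamma/(4800kQ)$.

Applying (5) and (9) at the largest $T$ shows that we may take $\delta=3w$. All $J$ indices then belong to $\mathcal M$, and (11) gives $\hat{\mathcal E}\ge w/2$.

At the smallest width and the smallest $T$, (9) gives $nG\le2J/n+o(1)=o(1)$. With high probability every support point has been sampled, so by (8) none is misclassified. □

**Proof of Lemma 2.** Put $\kappa=1/\max(1,T)$. By (5),

$$GACV\ge(1+\kappa)\,OBS+u=(1-\kappa)\,OBS+2\kappa\Big(OBS+\frac{u}{2\kappa}\Big). \tag{13}$$

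We shall find $V\in[0,R^*)$ such that, uniformly over the fits with $T\le T_1$ and $u\le2$,

$$OBS+\frac u{2\kappa}\ge R^*-\frac{\kappa V}{2}-o_P(1),\qquad OBS\ge(1-\kappa)R^*-o_P(1). \tag{14}$$

Substituting in (13) gives $GACV\ge R^*+\kappa^2(R^*-V)-o_P(1)$. This bound is trivial when $u>2$. So the lemma follows with $\Delta=R^*-V$.

*Step 1: an auxiliary variable.* We borrow the device of slice sampling (Neal 2003). Given $(X,Y)$, let $U$ be uniform on $(0,p_Y(X))$. Put $A=\{j:p_j(X)>U\}$ and $s=|A|$. Given $X$, the pair $(Y,U)$ has density $I\{0<v<p_y(X)\}$ at $(y,v)$. Hence $Y$ is uniform on $A$ given $(X,U)$, and

$$E(1/s\mid X)=\max_jp_j(X),\qquad E(1-1/s)=R^* .$$

Let $\xi=e_Y-\mathbf 1_A/s$. Then $E(\xi\mid X)=0$ and $|\xi|^2=1-1/s$. Define $\bar\xi=E(\xi\mid X,Y)$ and $V=E|\bar\xi|^2$.

With positive probability, $Y$ is the unique Bayes class and $p_Y(X)<1$. On this event, both $s=1$ and $s>1$ have positive probability given $(X,Y)$. So $\xi$ is not a function of $(X,Y)$, and $V<E|\xi|^2=R^*$.

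For a fixed kernel, $t>0$ and a *fixed* offset $b$, define

$$S(t,b)=\frac1n\min_h\Big\{\sum_i\ell(y_i,b+h(x_i))+\frac t2\|h\|^2\Big\}.$$

Let $OBS(t,b)$ be the training loss of the unique minimizer, and let $\bar S(t,b)=E\,S(t,b)$.

*Step 2: the expected optimal value.* The vector $(1-1/s)\mathbf 1-\xi$ has entries in $[0,1]$, and its $Y$th entry is 0. Hence $\ell(Y,\theta)\ge1-1/s-\xi\cdot\theta$ whenever $\sum_j\theta_j=1$. Average this inequality over $U$, and sum over the sample.

The terms involving $h$ add up to $-\langle h,\Xi\rangle$, where $\Xi=\sum_i\bar\xi_iK(x_i,\cdot)$. Now $t\|h\|^2/2-\langle h,\Xi\rangle\ge-\|\Xi\|^2/(2t)$ and $E\|\Xi\|^2=nV$. The terms involving $b$ have mean zero. Thus

$$\bar S(t,b)\ge R^*-\frac V{2t}. \tag{15}$$

*Step 3: the expected training loss.* We use strong convexity as in Bousquet and Elisseeff (2002), but we change a label within $A$ instead of deleting an observation.

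Condition on $(x_i,U_i)$ and on all other observations. For $y\in A$, let $h^y$ be the minimizer when $y_i=y$, and let $\phi^y=(b+h^y(x_i))_+$. Adding the strong convexity inequalities for two distinct labels $y$ and $z$ gives

$$t\|h^y-h^z\|^2\le(\phi^y_y-\phi^z_y)+(\phi^z_z-\phi^y_z)\le\sqrt2\,\|h^y-h^z\|.$$

So the middle expression is at most $2/t$. It vanishes for $y=z$. Averaging over $A\times A$,

$$\frac1s\sum_{y\in A}\phi^y_y\le\frac1{s^2}\sum_{y,z\in A}\phi^y_z+\frac{1-1/s}{t}.$$

The loss of observation $i$ under label $y$ is $\sum_j\phi_j^y-\phi_y^y$, and $\sum_j\phi^y_j\ge1$. Its average over $y\in A$ is therefore at least $(1-1/s)(1-1/t)$. Taking expectations,

$$E\,OBS(t,b)\ge(1-1/t)R^*. \tag{16}$$

*Step 4: passing to the actual fit.* Since $R^*>0$, no class has probability one. With high probability, for every $j$ at least $cn$ observations have $y_i\ne j$. As $OBS\le1$, one of them has $\theta_j(x_i)\le1/c$. Together with $\|h\|\le\sqrt{2n}$ and $\sum b_j=1$, this gives $|b|\le M\sqrt n$ for the fitted offset.

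Appendix B shows that, with high probability,

$$|S(t,b)-\bar S(t,b)|\le o(1)\{1+S(t,b)\} \tag{17}$$

simultaneously for all kernels in the grid, all $t\in[1/2,T_1]$ and all $|b|\le M\sqrt n$. At the fitted offset we have $S(t,b)\le OBS+tu/2\le1+T_1$, so the error in (17) is $o(1)$. Taking $t=1/\kappa$ in (15) proves the first inequality in (14).

The second inequality is trivial if $T\le1$. If $T>1$, fix $\epsilon\in(0,1)$ and define $t$ by $1/t=1/T+\epsilon$. Evaluating each of the two objectives at the minimizer of the other gives, for every $b$,

$$\epsilon\,OBS(t,b)\le\frac{S(t,b)}t-\frac{S(T,b)}T\le\epsilon\,OBS(T,b).$$

By the left inequality and (16),

$$\frac{\bar S(t,b)}t-\frac{\bar S(T,b)}T\ge\epsilon(1-\kappa-\epsilon)R^*\qquad\text{for every }b.$$

At the fitted offset, $OBS(T,b)=OBS$. The right inequality and (17) then give $OBS\ge(1-\kappa-\epsilon)R^*-o_P(1)$. Since $\epsilon$ is arbitrary, (14) follows. □

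**Proof of Theorem 2(a).** Given $\epsilon>0$, approximate the code of the Bayes class in $L_1(P_X)$. This gives a fixed admissible $\theta^0=b^0+h^0$ for the kernel $K_0$ with $E\,\ell(Y,\theta^0(X))\le R^*+\epsilon$. Comparing with $\theta^0$ at $(K_0,T_n)$, and using $D\le k/T_n$, we obtain

$$\min GACV_\gamma\le R^*+o_P(1).$$

In particular, $\widehat{OBS}\le R^*+o_P(1)$. If $R^*=0$, then (5) gives $\hat u\to0$. If $R^*>0$, then Lemma 2 and $GACV_\gamma\ge GACV$ give $\hat T\to\infty$, and so $\hat u\le2/\hat T\to0$. These limits are in probability.

Let $\psi(v)=\min(v_+,1)$, and fix $\epsilon\in(0,1)$. For fixed $K$, $j$ and $b_j$, consider the functions $I(y\ne j)\,\psi(b_j+h_j(x))$ with $\|h_j\|^2\le\epsilon n$. By symmetrization and contraction, the largest excess of the true mean over the sample mean has expectation at most $2\sqrt\epsilon$.

It suffices to consider $|b_j|\le\sqrt n+1$, since beyond that range $\psi(b_j+h_j)$ is constant. Apply the bounded differences inequality, with a union bound over the kernels and over a $1/n$-net of these offsets. Since $\epsilon$ is arbitrary and $\hat u\to0$, we get

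$$\int\sum_j(1-p_j)\,\psi(\hat\theta_j)\,dP_X\le\widehat{OBS}+o_P(1)\le R^*+o_P(1).$$

We have $\sum_j\psi(\hat\theta_j)\ge1$, and $\psi(\hat\theta_{\hat\jmath})\ge1/k$ for the predicted class $\hat\jmath$. So the integrand is at least $1-\max_jp_j+(\max_jp_j-p_{\hat\jmath})/k$. The left side is therefore at least $R^*+\hat{\mathcal E}/k$. □

**Proof of Theorem 2(b).** For the full grid take $T_0=1$. Choose $0<\eta<1/k$ with $4\eta\le(1-1/k)(1-\gamma)/T_0$.

Let $X$ be uniform on the segment $[-1,1]\times\{0\}$ with probability $1-\eta$, and uniform on the square $[-1,1]\times[1,3]$ with probability $\eta$. Let $p(x)=\mathbf 1/k\pm\eta(e_1-e_2)$, according to the sign of the first coordinate. Then $Y$ is uniform and $R^*=1-1/k-\eta$.

*Step 1: a pair with a small criterion.* Take the smallest width and $T=T_0$. With high probability all sample points are at least $n^{-5/2}$ apart, so the off-diagonal kernel entries are at most $e^{-n/8}$. Up to $o(1)$, the dual problem maximizes

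$$\sum_i\{\bar\alpha_i-|\tilde\alpha_i|^2/(2T)\}$$

subject to the box constraints and $\sum_i\tilde\alpha_i=0$.

The $i$th summand is strongly concave on its box. It is maximized at $\mathbf 1-e_{y_i}$, where its partial derivatives in the free coordinates equal $(1-1/T)/k\ge0$. We get a feasible point by using this maximizer for equally many observations from each class, and $\alpha_i=0$ for the remaining $o_P(n)$. Hence every dual solution satisfies

$$\frac1n\sum_i|\alpha_i-(\mathbf 1-e_{y_i})|^2\to0\quad\text{in probability.}$$

By (2) and (4), $u\to(1-1/k)/T^2$ and $OBS\to(1-1/k)(1-1/T)$.

Call $i$ good if $|\alpha_i-(\mathbf 1-e_{y_i})|<1/4$. All but $o_P(n)$ indices are good. For good $i$, (2) gives $\theta_j(x_i)\ge0$ for all $j\ne y_i$. If $l$ is a good index with another label, (2) also gives

$$\theta_{y_i}(x_i)\ge\theta_{y_i}(x_l)+\frac1{2T}-o(1)>0.$$

Thus $w_i=1$ for good $i$, and $D\to(1-1/k)/T$. Consequently, with high probability,

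$$\min GACV_\gamma\le1-1/k-3\eta. \tag{18}$$

In particular, $\hat u\le1/\gamma$ by (5).

*Step 2: the selected width is small.* Consider any fit with $\sigma\ge n^{-3/4}$ and $u\le1/\gamma$. The restriction of $h$ to the horizontal axis lies in the univariate Gaussian space, with no larger norm. The Fourier formula for that norm gives $\int|h'|^2\le M\|h\|^2/\sigma$. So $h$ has total variation $O(n^{7/8})$ on the segment.

Divide the segment into $J=2\lceil n^{15/16}\rceil$ equal cells. With high probability, every label count in every cell is $1+o(1)$ times its mean. Replacing $\theta$ in each cell by its midpoint value then changes $OBS$ by $O(n^{7/8}/J)=o(1)$. Applying (7) in each cell,

$$OBS\ge(1-\eta)R^*-o(1)\ge1-1/k-2\eta-o(1).$$

In view of (18), $\hat\sigma<n^{-3/4}$ with high probability.

*Step 3: small widths misclassify.* Say that a point $x$ of the square is *exposed to $y$* if

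- its nearest sample point $x_i$ has label $y$,
- $|x-x_i|\ge n^{-2/3}$, and
- $|x-x_l|\ge|x-x_i|+n^{-2/3}$ for all $l\ne i$.

Nearest neighbor distances in the square are of order $n^{-1/2}$, so the last two conditions fail on a set of measure $o_P(1)$. The Voronoi cells shrink uniformly on the square, and the labels are independent given the covariates. Therefore the points with Bayes class 2 that are exposed to 1 have mass $(\eta/2)(1/k-\eta)+o_P(1)$. The same holds with 1 and 2 interchanged.

Let $\sigma<n^{-3/4}$ and, by symmetry, suppose that $b_1\ge b_2$. Let $x$ be exposed to 1, and put $\omega=\exp(-n^{1/6}/2)$. For $l\neq i$,

$$K(x,x_i)\le\omega,\qquad K(x_i,x_l)\le\omega,\qquad K(x,x_l)\le\omega K(x,x_i).$$

If $b_2<1/(2k)$, then $\theta_2(x)\le b_2+n^2\omega<1/k$, and class 2 is not predicted at $x$.

Suppose instead that $b_2\ge1/(2k)$. By (2), either $\alpha_{i2}=1$, or $0\ge\theta_2(x_i)\ge b_2-\alpha_{i2}/T-n^2\omega$. In both cases $\alpha_{i2}/T\ge1/n$ for large $n$. Since $\alpha_{i1}=0$,

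$$\theta_1(x)-\theta_2(x)\ge K(x,x_i)(1/n-n^2\omega)>0 .$$

Again class 2 is not predicted. Each departure from the Bayes class costs at least $\eta$, so $\hat{\mathcal E}\ge(\eta^2/2)(1/k-\eta)-o_P(1)$. □

**Proof of Theorem 3.** Put labels 1, 2, 3 at the *heavy* points $q_1=(-1,0)$, $q_2=(0,\rho)$ and $q_3=(1,0)$, each with mass $(1-\zeta)/3$. The gradients of the barycentric coordinates of this triangle have Gram matrix

$$\Gamma=\frac{vv^t}{4}+\frac{zz^t}{4\rho^2},\qquad v=(1,0,-1)^t,\quad z=(1,-2,1)^t .$$

Set $\Gamma_{yj}=0$ for $j>3$. Then $\Gamma_{yy}>\Gamma_{yj}$ for $y\le3$ and $j\ne y$. Condition (6) says that $\sum_{y,j\le3}C_{yj}z_yz_j>0$. So we can fix $\rho>0$ small enough that $g=\sum_{y\le3}\sum_jC_{yj}\Gamma_{yj}>0$.

Divide the mass $\zeta$ equally among $k+2$ further *light* points. Three of them have label 1 and form a nondegenerate triangle. The others lie in its interior and have labels $2,\dots,k$.

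We choose $\epsilon>0$ small, and then $\zeta/\epsilon$ small. The constants $c$ and $M$, and those implied in Step 1, do not depend on $\epsilon$ or $\zeta$. With high probability, each heavy point $q_y$ has count $n_y\ge n/4$, and there are at most $2\zeta n$ light observations.

*Step 1: a pair with a negative criterion.* Let $t_0\le1$ be the smallest $T$ in the grid, and take a width with $\epsilon\le\sigma^2t_0/n\le4\epsilon$. Minimize (1) under the extra constraints $\theta(q_y)=e_y$, $y=1,2,3$.

By the Lagrange conditions, $h=\sigma^2\sum_q\beta_qK(q,\cdot)$, where $q$ ranges over the support and $\sum_q\beta_q=0$. At light points the coefficients come from bounded dual variables, so $\beta_q=O(\zeta/\epsilon)$. Because $\sum_q\beta_q=0$, we may replace $\sigma^2K$ by $\sigma^2(K-1)$, which tends to $-|q-x|^2/2$.

The three constraints and $\sum_q\beta_q=0$ form a linear system for $b$ and the heavy coefficients $\beta_1,\beta_2,\beta_3$. Up to scaling, its matrix tends to the Cayley–Menger matrix of the heavy triangle, which is invertible. Without the light terms, the limiting system is solved by $\beta_{yj}=\Gamma_{yj}$. Indeed, $\sum_y\Gamma_{yj}=0$, and $\sum_y\Gamma_{yj}q_y$ is the gradient of the $j$th barycentric coordinate. Thus $b$ is bounded and

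$$\beta_{yj}=\Gamma_{yj}+O(\zeta/\epsilon)+o(1).$$

For an observation at $q_y$, set $\alpha_{ij}=(t_0\sigma^2/n_y)(\beta_{yy}-\beta_{yj})$. For $j\ne y$, this lies strictly between 0 and $C_{yj}$. So (2) holds, and the constrained fit solves (1).

The function $h$ is unique by strict convexity, and these interior multipliers determine $b$. The totals $\beta_q$ are also unique, because the Gaussian kernel is strictly positive definite. Since $m_i=0$ at heavy points, (3) gives, for every dual solution,

$$D=-\frac{\sigma^2}{n}\{g+O(\zeta/\epsilon)+o(1)\}+O(\zeta/t_0),\qquad OBS=O(\zeta).$$

Hence $\min GACV_\gamma\le-c\epsilon/t_0$, and therefore $\hat D\le-c\epsilon/t_0$.

*Step 2: the selected fit is nearly affine.* Write $\hat S=\widehat{OBS}+\hat T\hat u/2$. Comparison with a constant fit gives $\hat S\le M$. By (3) and (4), $|\hat D|\le M\hat S/\hat T$. Since $\hat T\ge t_0$, it follows that

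$$\hat S\ge c\epsilon,\qquad\hat T\le M/\epsilon .$$

For every $\sigma$, the minimum norm interpolant of the three heavy points has $\|h\|^2\le M(1+\sigma^2)$. For large $\sigma$ this follows from the linear system above, because $\|h\|^2=\sigma^2\sum_y\beta_{yy}$. For bounded $\sigma$ it holds because the $3\times3$ kernel matrix is uniformly positive definite. This interpolant is bounded on the support, since $|h(x)-h(x')|\le\|h\|\min(2,|x-x'|/\sigma)$. Comparing with it,

$$c\epsilon\le\hat S\le M\zeta+M\hat T(1+\hat\sigma^2)/n .$$

Now fix $\epsilon$ and $\zeta$, with $\zeta/\epsilon$ small enough. Then $\hat\sigma\to\infty$ and $\|\hat h\|^2\le2n\hat S/\hat T=O(\hat\sigma^2)$. Second directional derivatives of $\hat h_j$ are at most $\sqrt3\,\|\hat h\|/\hat\sigma^2=o(1)$. So $\hat\theta$ is within $o(1)$ of an affine map on the convex hull of the support.

*Step 3: a light point is misclassified.* Suppose that none is. For each $j\ne1$, the function $\hat\theta_1-\hat\theta_j$ is then nonnegative at the vertices of the light triangle and nonpositive at a fixed interior point. Being within $o(1)$ of an affine function, it is $o(1)$ at the three vertices, and hence on the whole support.

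Thus every $\hat\theta_j(x_i)$ tends to $1/k$. By (2), $\alpha_{ij}=C_{y_ij}$ for all $i$ and $j$. Then (3) gives $\hat D=(n\hat T)^{-1}\sum_i|\tilde\alpha_i|^2\ge0$, contrary to Step 1. Hence $\hat{\mathcal E}\ge\zeta\min_{y\ne j}C_{yj}/(k+2)$ with high probability. □

## APPENDIX B: CONCENTRATION OF $S(t,b)$

We prove (17) using the following result of Boucheron, Lugosi and Massart (2000). Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be functions that do not depend on the $i$th variable. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then

$$P(|Z-EZ|\ge\epsilon\,EZ)\le2\exp(-\epsilon^2EZ/3),\qquad0<\epsilon\le1 .$$

Fix a kernel, $t\in[1/2,T_1]$ and $|b|\le M\sqrt n$. Let $F=nS(t,b)$, with minimizer $h$. Let $F_i$ and $h^{(i)}$ be the optimal value and the minimizer without observation $i$, and let $\ell_i$ denote the loss of that observation.

The loss is $\sqrt k$-Lipschitz, so strong convexity gives

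$$t\|h-h^{(i)}\|^2\le\ell_i(h^{(i)})-\ell_i(h)\le\sqrt k\,\|h-h^{(i)}\| .$$

Therefore

$$0\le F-F_i\le\ell_i(h^{(i)})\le\ell_i(h)+2k,\qquad\sum_i(F-F_i)\le F+2kn .$$

Comparison with $h=0$ gives $F=O(n^{3/2})$. Hence $\|h\|=O(n^{3/4})$ and $\ell_i(h)+2k\le M_2n^{3/4}$, for every sample.

The result thus applies to $Z=(F+2kn)/(M_2n^{3/4})$, for which $EZ\ge cn^{1/4}$. Taking $\epsilon=n^{-1/10}$, we get

$$|S(t,b)-\bar S(t,b)|\le n^{-1/10}\{\bar S(t,b)+2k\}$$

outside an event of probability at most $2\exp(-cn^{1/20})$.

On the stated range, $S$ and $\bar S$ are Lipschitz in $(t,b)$ with constant $O(\sqrt n)$. A $1/n$-net of this range has polynomial size. A union bound over the net and the kernels of the grid proves (17). □
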